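# Exact minimax risk of Gaussian differentially private robust mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the private Huber mean estimator of Yu, Ren and Zhou has three sources: sampling, robustification bias and privacy noise. We ask whether their best balance is the minimax risk over all Gaussian differentially private estimators, leading constant included. First, we show that noisy gradient descent with a geometric privacy budget attains this balance. Secondly, we prove a matching lower bound for general tail envelopes in a high-dimensional, high-privacy regime, with an explicit constant under a bounded $q$-th moment. Finally, under two moments and in growing dimension, we determine when the balance is exact: the privacy parameter must vanish, and the effective rank must diverge more slowly than the dimension.

*Keywords:* Differential privacy; effective rank; heavy-tailed distribution; Huber loss; minimax constant

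## 1. Introduction

Let $x_1,\dots,x_n$ be independent copies of a heavy-tailed vector $x\in\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma$. The usual private estimator of $\mu$ clips the residuals at a radius $\tau$ and adds Gaussian noise proportional to $\tau$. It is analyzed under a strong or a weak moment condition,

$$
\mathbb E\|x-\mu\|^q\le M^q,\qquad \sup_{\|u\|=1}\mathbb E|\langle u,x-\mu\rangle|^q\le\sigma^q. \tag{1}
$$

Rates under the first condition go back to [1]. Under the second, [12] gave upper bounds, and lower bounds followed in [11] for $q=2$ and in [16] for all $q\ge2$. Recently, [15] treated both conditions under user-level privacy. These results determine the risk up to constant or logarithmic factors.

Yu, Ren and Zhou [20] privatized the multivariate Huber estimator under $\epsilon$-Gaussian differential privacy (GDP). Their bias bound, Lemma 2.2 of [20], uses the two conditions in (1) together. Their cost of privacy therefore depends on $r=M^2/\sigma^2$, which for $q=2$ plays the role of the effective rank $\mathrm{tr}(\Sigma)/\|\Sigma\|$. They choose $\tau$ by trading bias against noise. Does this trade-off describe only their estimator, or is it the exact difficulty of the problem?

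We answer this question in three parts.

(a) *A risk bound with leading constant one.* After a change of noise schedule, the iteration of [20] has mean squared error at most $1+o(1)$ times the sum of sampling variance, squared bias and the variance of a single Gaussian release.

(b) *A matching lower bound.* Under explicit conditions on a general tail envelope, no $\epsilon$-GDP estimator does better, even when the three terms have the same order. When $\mathrm{tr}(\Sigma)\le M^2$ and $\|\Sigma\|\le\sigma^2$, the minimax risk is

$$
(1+o(1))\,\frac{\sigma M\sqrt d}{\epsilon n}, \tag{2}
$$

provided that $\epsilon\to0$, $1\ll r\ll d$ and $\epsilon n\gg\sqrt{rd}$.

(c) *The range of validity.* None of the conditions $\epsilon\to0$, $r\to\infty$ and $r/d\to0$ can be dropped. In particular, the trade-off is inexact at $r=1$ and $r=d$, the two classes defined by a single condition in (1).

**Other related literature.** Gaussian noise is known to be constant-sharp within a class of additive mechanisms [6], and nearly optimal among unbiased mechanisms [17]. Here the estimator is arbitrary and bias is a leading term. Private selection of the clipping radius is studied in [9].

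Our lower bound follows the pattern of Pinsker's theorem [18] and of hardest subfamilies [7], by way of the van Trees inequality [8]. The hard distributions refine the Gaussian mixtures of [16]. The information inequality draws on tracing attacks [3], the $\chi^2$ argument of [17], and the separation of sampling and privacy costs in [4]. Spending most of the budget on the last iteration is an idea from [2].

Section 2 gives the upper bound. Section 3 contains the lower bound and its range of validity. The longer proofs are collected in the Appendix.

NOTATION. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Phi$ for the standard normal distribution function. Throughout, $n\ge2$, $0<\epsilon\le1$, $q\ge2$ and

$$
q'=\frac q{q-1},\qquad \eta=\frac{2\sqrt d}{\epsilon n},\qquad \Pi(y)=\frac{y}{\max(1,\|y\|)}.
$$

Constants $C$ depend only on $q$. Limits are taken as $n\to\infty$, and every parameter except $q$ may vary with $n$. We write $a\sim b$ if $a/b\to1$. For a class $\mathcal P$ of distributions, $\mathfrak M(\mathcal P)$ is the infimum of $\sup_{\mathcal P}\mathbb E\|\widehat\mu-\mu\|^2$ over all $\epsilon$-GDP estimators.

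## 2. Private mean estimation via Huber loss

### 2.1. Background on Gaussian differential privacy

For probability measures $P$ and $Q$, let

$$
\mathsf d(P,Q)=\sup_E\big|\Phi^{-1}(P(E))-\Phi^{-1}(Q(E))\big|,
$$

where equal infinite values have difference zero. A mechanism is $\epsilon$-GDP if its output laws are within $\mathsf d$-distance $\epsilon$ on any two datasets that differ in one entry.

**Lemma 2.1 ([5]).**

(i) *$\mathsf d(\mathcal N(a,I),\mathcal N(a',I))=\|a-a'\|$, and post-processing does not increase $\mathsf d$.*

(ii) *An adaptive composition of $\epsilon_t$-GDP mechanisms is $(\sum_t\epsilon_t^2)^{1/2}$-GDP.*

(iii) *If $\mathsf d(P,Q)\le\epsilon$, then $(P,Q)$ is a post-processing of $(\mathcal N(0,1),\mathcal N(\epsilon,1))$. Hence $\mathbb E_Pf(dQ/dP)\le\mathbb Ef(e^{\epsilon N-\epsilon^2/2})$ for convex $f$, where $N$ is standard normal.*

### 2.2. Noisy gradient descent with a geometric budget

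The gradient of the multivariate Huber loss is $\Psi_\tau(y)=\tau\Pi(y/\tau)$. Suppose that $\mu$ lies in $\Theta=\{\theta:\|\theta\|\le D\}$. Given $\chi\in(0,1)$, put $T=\lceil2\log_2n\rceil$ and $\mu^{(0)}=0$. For $t=0,\dots,T-1$, compute

$$
\mu^{(t+1)}=\mathrm{proj}_\Theta\Big\{\mu^{(t)}+\frac1n\sum_{i=1}^n\Psi_\tau(x_i-\mu^{(t)})+\frac{2\tau}{\epsilon_tn}g_t\Big\},\qquad \epsilon_t^2=\epsilon^2(1-\chi)\chi^{T-1-t}, \tag{3}
$$

where the $g_t$ are independent $\mathcal N(0,I_d)$ vectors. This is iteration (21) of [20] with unit step size, a projection and unequal budgets.

**Proposition 2.1.** *The output $\mu^{(T)}$ is $\epsilon$-GDP.*

*Proof.* Each update has sensitivity at most $2\tau/n$, and $\sum_t\epsilon_t^2\le\epsilon^2$. Apply Lemma 2.1. □

As in [20], let $b_\tau=\|\mathbb E\Psi_\tau(x-\mu)\|$ be the robustification bias.

**Theorem 2.2.** *Assume that $\|\mu\|\le D\le\tau/4$ and $\mathbb P(\|x-\mu\|>\tau/2)+\sqrt{2\log(n)/n}\le\chi\le1/2$. Then*

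$$
\mathbb E\|\mu^{(T)}-\mu\|^2\le(1+C\sqrt\chi)\Big\{\frac{\mathbb E(\|x-\mu\|\wedge\tau)^2}{n}+b_\tau^2+\eta^2\tau^2\Big\}. \tag{4}
$$

The restriction on $D$ corresponds to the initial value condition in Corollary 3.1 of [20]. Since $y-\Psi_\tau(y)=(1-\tau/\|y\|)_+\,y$, the weak moment condition and Hölder's inequality give

$$
b_\tau\le\sigma\,\big\|(1-\tau/\|x-\mu\|)_+\big\|_{L^{q'}}. \tag{5}
$$

## 3. Minimax risk with exact constants

### 3.1. An information inequality

Let $R$ be a real random variable, and let $h=h_0+h_1$ with $h_0,h_1$ bounded and nonnegative. For $v\in\mathbb R^d$, consider independent records

$$
(R_i,y_i),\qquad y_i=h(R_i)v+Z_i/\sqrt d, \tag{6}
$$

where $R_i$ is a copy of $R$ and $Z_i$ is an independent $\mathcal N(0,I_d)$ vector.

**Lemma 3.1.** *Let $\widehat\mu\in\mathbb R^d$ be a bounded $\epsilon$-GDP function of the records (6). Put $m(v)=\mathbb E_v\widehat\mu$ and*

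$$
\mathcal I=n\,\mathbb Eh_1(R)^2+\eta^{-2}\{\mathbb Eh_0(R)\}^2.
$$

*Then $\operatorname{div}m(v)\le(1+C\epsilon)\,d\,\big\{\mathcal I\cdot\mathbb E_v\|\widehat\mu-m(v)\|^2\big\}^{1/2}$.*

The part $h_1$ is charged to the randomness of the sample, and $h_0$ to that of the mechanism. The two charges add in squares, as they do in (4).

### 3.2. General tails

Fix a random variable $R\ge\sigma$ with $\mathbb ER^q<\infty$. Let $\mathcal P_q(R,\sigma,D)$ be the class of distributions that satisfy $\|\mu\|\le D$, the weak moment condition in (1), and

$$
\mathbb P(\|x-\mu\|>t)\le\mathbb P(R>t)\quad\text{for all }t.
$$

Write $\omega_\tau=(1-\tau/R)_+$ and $b(\tau)=\sigma\|\omega_\tau\|_{L^{q'}}$. By (5), the expression in braces in (4) is bounded on this class by

$$
\mathcal R(\tau)=\frac{\mathbb E(R\wedge\tau)^2}{n}+b(\tau)^2+\frac{4d\tau^2}{\epsilon^2n^2}. \tag{7}
$$

Let $\tau_*$ minimize the strictly convex function $b(\tau)^2+\eta^2\tau^2$. Put $p=\mathbb P(R>\tau_*/2)$ and $\Omega=\mathbb E\omega_{\tau_*}^{q'}\le p$, and define

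$$
\Delta=\epsilon+\sqrt p+\frac{\sigma}{\tau_*\Omega^{1/q}}+\sqrt{\frac p\Omega}\;\frac{\|R\|_{L^q}}{\sigma\sqrt d}. \tag{8}
$$

**Theorem 3.2.** *For every $D\ge\sigma$,*

$$
\mathfrak M\big(\mathcal P_q(R,\sigma,D)\big)\ge(1-C\Delta)\,\mathcal R(\tau_*).
$$

*If $\Delta\to0$ and $\sigma\le D\le\tau_*/4$, then*

$$
\mathfrak M\big(\mathcal P_q(R,\sigma,D)\big)\sim\mathcal R(\tau_*)\sim\inf_{\tau>0}\mathcal R(\tau).
$$

*This risk is attained asymptotically by (3) with $\tau=\tau_*$ and $\chi=p+\sqrt{2\log(n)/n}$.*

**Remark 1.** For power tails, $p/\Omega$ is bounded. The last two terms of (8) then ask that the strong moment of the clipped tail be much larger than $\sigma$, and that the full strong moment be much smaller than $\sigma\sqrt d$. The least favourable distributions displace the clipped observations in a common unknown direction. Under these two conditions, the displacement is small relative to their norms and yet uses almost all of the weak moment.

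**Remark 2.** Take $q=2$ and $\mathbb P(R>t)=(t_0/t)^\alpha$ for $t\ge t_0\ge\sigma$, with $\alpha>2$. When $\Delta\to0$, the minimax risk is asymptotic to

$$
\frac{\alpha t_0^2}{(\alpha-2)n}+\frac{\alpha+2}{\alpha}\Big\{\frac{\alpha\,\sigma^2(t_0\eta)^\alpha}{(\alpha+1)(\alpha+2)}\Big\}^{2/(\alpha+2)}.
$$

For example, let $\alpha=4$, $\sigma=1$, $t_0=n^{1/4}$, $\epsilon=1/\log n$ and $d\sim\epsilon^2n^{3/4}$. Then $\Delta\to0$, and each term of $\mathcal R(\tau_*)$ has order $n^{-1/2}$.

### 3.3. Bounded moments

Let $\mathcal Q_q(M,\sigma)$ be the class of distributions that satisfy both conditions in (1) and $\|\mu\|\le M$. Recall that $r=M^2/\sigma^2$. With $c_q=(q-1)^{q-1}/q^q$, define

$$
\tau_q=M\Big(\frac{c_q\sqrt{q-1}}{\eta\sqrt r}\Big)^{1/q},\qquad
H_q=\frac{(q-1)^{1-1/q}}{q}\,\sigma^{2/q}\Big(\frac{2M\sqrt d}{\epsilon n}\Big)^{2-2/q}.
$$

**Corollary 3.1.** *Assume $\sqrt{rd}=o(\epsilon n)$. The estimator (3), with $\tau=\tau_q$ and $\chi=(2M/\tau_q)^q+\sqrt{2\log(n)/n}$, has risk at most $(1+o(1))(H_q+M^2/n)$ on $\mathcal Q_q(M,\sigma)$. If in addition*

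$$
\epsilon\to0,\qquad r\to\infty,\qquad r/d\to0, \tag{9}
$$

*then $\mathfrak M(\mathcal Q_q(M,\sigma))\ge(1-o(1))H_q$. In that case the minimax risk is asymptotic to $H_q$ whenever $M^2/n=o(H_q)$.*

For $q=2$ we have $M^2/n=\epsilon\sqrt{r/d}\,H_2$, so the last condition is automatic and (2) follows. The cost of privacy in Remark 6 of [20] is $H_q^{1/2}$ up to logarithms and moment ratios. Its mixed dependence on the weak and strong moments is thus intrinsic to the problem.

### 3.4. When is the trade-off exact?

**Theorem 3.3.** *Assume that $d\to\infty$, $1\le r\le d$ and $\sqrt{rd}=o(\epsilon n)$. Then*

$$
\mathfrak M\big(\mathcal Q_2(M,\sigma)\big)\sim\frac{M^2}{n}+\frac{\sigma M\sqrt d}{\epsilon n}
$$

*if and only if (9) holds.*

When $r$ is bounded or comparable to $d$, the proof improves on clipping by letting a first release steer a second, in the spirit of feedback coding [19]. For bounded $r$ it also uses the fact, exploited in [10], that quadratic terms add little sensitivity.

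At fixed $\epsilon$ and $r=o(d)$, the improvement comes from discarding a random quarter of the records. After rescaling to remain unbiased, this needs strictly less noise than the Gaussian mechanism.

**Lemma 3.4.** *Let $P_y=\frac34\mathcal N(y,I_d)+\frac14\mathcal N(0,I_d)$. For each $a>0$ there is $\gamma>0$, not depending on $d$, such that $\mathsf d(P_y,P_{y'})\le3a/2-\gamma$ whenever $\|y\|,\|y'\|\le a$.*

**Remark 3.** Outside (9), we do not identify the minimax constant. Corollary 3.1 also only brackets it when $q>2$ and $M^2/n$ is comparable to $H_q$. All our bounds concern mean squared error, and the tuning uses the parameters of the class.

## Appendix: Proofs of main results

### A.1. Proof of Theorem 2.2

Let $G(\theta)=\theta+n^{-1}\sum_i\Psi_\tau(x_i-\theta)$, and let $\widehat p$ be the fraction of observations with $\|x_i-\mu\|>\tau/2$. The map $y\mapsto y-\Psi_\tau(y)$ is 1-Lipschitz and vanishes when $\|y\|\le\tau$. Every $\theta\in\Theta$ satisfies $\|\theta-\mu\|\le\tau/2$, so

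$$
\|G(\theta)-G(\mu)\|\le\widehat p\,\|\theta-\mu\|.
$$

Hoeffding's inequality gives $\mathbb P(\widehat p>\chi)\le n^{-4}$.

Write $S=G(\mu)-\mu$ and $\zeta_t=2\tau g_t/(\epsilon_tn)$, and let $\mathcal R_0$ be the expression in braces in (4). Then $\mathbb E\|S+\zeta_t\|^2\le(\epsilon/\epsilon_t)^2\mathcal R_0$. Projection does not increase the distance to $\mu$. On $\{\widehat p\le\chi\}$ we therefore have

$$
\|\mu^{(T)}-\mu\|\le\sum_{j=0}^{T-1}\chi^j\|S+\zeta_{T-1-j}\|+\chi^T\tau/4.
$$

Off this event, the error is at most $\tau/2$. By Minkowski's inequality,

$$
\big(\mathbb E\|\mu^{(T)}-\mu\|^2\big)^{1/2}\le\frac{\mathcal R_0^{1/2}}{(1-\sqrt\chi)\sqrt{1-\chi}}+\frac\tau{n^2}.
$$

Finally, $\tau/n^2\le\eta\tau/n\le\sqrt{\chi\mathcal R_0}$. □

### A.2. Proof of Lemma 3.1

*Step 1: three neighbouring datasets.* Let $Q_0,Q_1,Q_2$ be pairwise within $\mathsf d$-distance $\epsilon$, and put $L_j=dQ_j/dQ_1$. Lemma 2.1(iii), together with $\mathbb E_1L_0^{-1}\ge1$, gives

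$$
\mathbb E_1(L_2-1)^2\le e^{\epsilon^2}-1,\qquad
\mathbb E_1(L_2-1)^4\le C\epsilon^4,\qquad
\mathbb E_1(L_0^{-1}-1)^2\le e^{3\epsilon^2}-1.
$$

Write $L_0^{-1}=1+(L_0^{-1}-1)$. The Cauchy–Schwarz inequality then yields $\mathbb E_1\{(L_2-1)^2/L_0\}\le\epsilon^2+C\epsilon^3$. Applying it again, we find that every bounded real statistic $Y$ satisfies

$$
\mathbb E_1Y-\mathbb E_2Y=\mathbb E_1\{(1-L_2)(Y-\mathbb E_0Y)\}\le\epsilon(1+C\epsilon)\,(\operatorname{var}_0Y)^{1/2}. \tag{10}
$$

*Step 2: splitting the score.* Let $f(W)$ and $K(W)$ be the mean and covariance matrix of $\widehat\mu$ given the dataset $W$. Put $V_1=\mathbb E\|f(W)-m(v)\|^2$ and $V_0=\mathbb E\operatorname{tr}K(W)$, so that $V_0+V_1=\mathbb E\|\widehat\mu-m(v)\|^2$. Differentiating the Gaussian likelihood gives

$$
\operatorname{div}m(v)=\sqrt d\sum_{i=1}^n\mathbb E\big\{h(R_i)\langle Z_i,f(W)\rangle\big\}.
$$

The vector $\sum_ih_1(R_i)Z_i$ is centred and has mean squared norm $nd\,\mathbb Eh_1^2$. Thus $h_1$ contributes at most $d\,(n\mathbb Eh_1^2)^{1/2}V_1^{1/2}$.

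For $h_0$, fix $i$ and draw a copy $(R,Z)$ of $(R_i,Z_i)$ independently of $W$. Form $W^\pm$ by replacing the $i$-th record with $(R,\,h(R)v\pm Z/\sqrt d)$. The datasets $W,W^+,W^-$ are pairwise neighbours. By the symmetry of $Z$, and (10) with $Y=\langle Z,\widehat\mu\rangle$,

$$
\begin{aligned}
\mathbb E\{h_0(R_i)\langle Z_i,f(W)\rangle\}
&=\tfrac12\mathbb E\{h_0(R)\langle Z,f(W^+)-f(W^-)\rangle\}\\
&\le\tfrac\epsilon2(1+C\epsilon)\,\mathbb E\big[h_0(R)\{Z^{\mathrm T}K(W)Z\}^{1/2}\big]\\
&\le\tfrac\epsilon2(1+C\epsilon)\,(\mathbb Eh_0)\,V_0^{1/2}.
\end{aligned}
$$

The last step uses the independence of $R$, $Z$ and $W$. Since $\sqrt d\,n\epsilon/2=d/\eta$, the contribution of $h_0$ is at most $(1+C\epsilon)\,d\,\eta^{-1}(\mathbb Eh_0)V_0^{1/2}$. Add the two contributions and apply the Cauchy–Schwarz inequality. □

### A.3. Proof of Theorem 3.2

We may assume that $\Delta$ is below a small constant. Write $\tau=\tau_*$, $b=b(\tau_*)$ and $\mathcal R=\mathcal R(\tau_*)$.

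*Step 1: the displacement.* The function $b(t)^2=\sigma^2(\mathbb E\omega_t^{q'})^{2/q'}$ is continuously differentiable. Its derivative is negative at $0$ and vanishes wherever $b(t)=0$. Hence $\tau>0$ and $\Omega>0$. Define

$$
h_0(R)=\frac{\sigma\,\omega_\tau^{q'-1}}{R\,\Omega^{1/q}},\qquad h_1(R)=\frac{R\wedge\tau}{nb},\qquad h=h_0+h_1.
$$

The function $h_0$ vanishes for $R\le\tau$, and

$$
\|Rh_0\|_{L^q}=\sigma,\qquad \mathbb E\{(R-\tau)h_0\}=b,\qquad b\,\mathbb Eh_0=\eta^2\tau.
$$

The last identity is the first-order condition for $\tau_*$. With $\mathcal I$ as in Lemma 3.1, it follows that

$$
\mathbb E(Rh)\ge\mathcal R/b,\qquad 1+\mathcal I=\mathcal R/b^2. \tag{11}
$$

By Hölder's inequality, $\tau\mathbb Eh_0\le\mathbb E(Rh_0)\le\sigma p^{1/q'}\le(p/\Omega)b$. Therefore $\eta^2\tau^2\le(p/\Omega)b^2$, and

$$
h_1\le\frac\tau{nb}\le\frac{\epsilon\sqrt{p/\Omega}}{2\sqrt d}\le\frac{\Delta\sigma}{\|R\|_{L^q}}.
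$$

Combining this with (8), $R\ge\sigma$ and $p^{1/q'}\le\sqrt p$, we obtain

$$
h\le2\Delta,\qquad \|Rh\|_{L^q}\le(1+\Delta)\sigma,\qquad \mathbb E(Rh)\le2\Delta\sigma,\qquad d^{-1/2}\le\Delta. \tag{12}
$$

*Step 2: the subfamily.* For $\|v\|\le1$, let

$$
y=h(R)v+Z/\sqrt d,\qquad x=cR\,\Pi(y),\qquad c=\{1+(3+\sqrt q)\Delta\}^{-1},
$$

and let $\mu(v)$ be the mean of $x$. Since $\Pi$ is odd and 1-Lipschitz, $\|\mu(v)\|\le c\,\mathbb E(Rh)\le2c\Delta\sigma\le D$. Also $\|x-\mu(v)\|\le c(1+2\Delta)R\le R$. For a unit vector $u$ we have $|\langle u,\Pi(y)\rangle|\le|\langle u,y\rangle|$, so

$$
\|\langle u,x-\mu(v)\rangle\|_{L^q}\le c\big\{\|Rh\|_{L^q}+\sqrt{q/d}\,\|R\|_{L^q}+2\Delta\sigma\big\}\le\sigma.
$$

Thus the law of $x$ belongs to $\mathcal P_q(R,\sigma,D)$.

Almost everywhere, $\operatorname{div}\Pi(y)\ge(d-1)\{1-(\|y\|-1)_+\}$. Moreover, $\mathbb E\{(\|y\|-1)_+\mid R\}\le2\Delta+\sqrt{2/d}$. By (11) and (12),

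$$
\operatorname{div}\mu(v)=c\,\mathbb E\{Rh\operatorname{div}\Pi(y)\}\ge(1-C\Delta)\,d\,\mathcal R/b. \tag{13}
$$

*Step 3: the prior.* Let $\pi(v)\propto(1-\|v\|^2)_+^k$ with $k=1+\sqrt d$. Under $\pi$, the variable $\|v\|^2$ has the $\mathrm{Beta}(d/2,k+1)$ law. This gives

$$
\int\frac{\|\nabla\pi\|^2}{\pi}=4k^2\,\mathbb E_\pi\frac{\|v\|^2}{(1-\|v\|^2)^2}=\frac{k\,d(d+2k)}{k-1}\le(1+C\Delta)d^2.
$$

Let $\widehat\mu$ be any $\epsilon$-GDP estimator. After projecting onto $\Theta$, we may assume that it is bounded. Each $x_i$ is a fixed function of $(R_i,y_i)$, so Lemma 3.1 applies. Integration by parts, the Cauchy–Schwarz inequality and the bias–variance decomposition yield

$$
\begin{aligned}
\int(\operatorname{div}\mu)\,\pi
&=\int\langle m-\mu,\nabla\pi\rangle+\int(\operatorname{div}m)\,\pi\\
&\le(1+C\Delta)\,d\,(1+\mathcal I)^{1/2}\Big\{\int\mathbb E_v\|\widehat\mu-\mu(v)\|^2\,\pi(v)\,dv\Big\}^{1/2}.
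\end{aligned}
$$

By (11) and (13), the last integral is at least $(1-C\Delta)\mathcal R$. This proves the lower bound. The matching upper bound follows from Theorem 2.2 and (5).

*Step 4: other thresholds.* For any $t>0$, write $R=\omega_tR+R\wedge t$. Then

$$
\mathbb E(Rh)\le(1+\Delta)b(t)+\|R\wedge t\|_{L^2}\|h_1\|_{L^2}+t\,\mathbb Eh_0\le(1+\Delta)\{\mathcal R(t)(1+\mathcal I)\}^{1/2}.
$$

By (11), $\mathcal R\le(1+\Delta)^2\mathcal R(t)$. □

### A.4. Proof of Corollary 3.1

For $s>0$ we have $(1-1/s)_+\le c_qs^{q-1}$, with equality at $s=q'$. Hence (5) gives $b_\tau\le\bar b(\tau):=c_q\sigma(M/\tau)^{q-1}$. The function $\bar b(\tau)^2+\eta^2\tau^2$ has minimizer $\tau_q$ and minimum $H_q$. Since $\tau_q/M\to\infty$, Theorem 2.2 and Markov's inequality prove the upper bound.

For the lower bound, let $R=q'\tau_q$ with probability $p=\{M/(q'\tau_q)\}^q$, and $R=\sigma$ otherwise. Near $\tau_q$, the function $b(\tau)=\sigma p^{1/q'}\{1-\tau/(q'\tau_q)\}$ is the tangent line to $\bar b$ at $\tau_q$. Therefore $\tau_*=\tau_q$ and $\mathcal R(\tau_*)\ge H_q$.

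Also $\Omega=pq^{-q'}$ and $\|R\|_{L^q}\le M+\sigma$, so

$$
\Delta\le C\big\{\epsilon+(\eta\sqrt r)^{1/2}+r^{-1/2}+\sqrt{r/d}\big\}\to0.
$$

Multiplication by $M/(M+\sigma)=1-o(1)$ maps $\mathcal P_q(R,\sigma,\sigma)$ into $\mathcal Q_q(M,\sigma)$. Now apply Theorem 3.2. □

### A.5. Proof of Lemma 3.4

We reduce to the antipodal pair used for privacy accounting in [13]. Let $E$ have standard Gaussian measure $\Phi(z)$, where we may take $z$ finite. Define $s(z)$ by

$$
\tfrac34\Phi(z+a)+\tfrac14\Phi(z)=\Phi\big(z+a-s(z)\big).
$$

Lemma 2.1(i), applied to $E$ and to its complement, gives

$$
\Phi^{-1}(P_y(E))-\Phi^{-1}(P_{y'}(E))\le2a-s(z)-s(-z).
$$

The number $s(z)$ is the lower quartile of the density on $[0,a]$ proportional to $e^{zu}e^{au-u^2/2}$. The second factor is strictly increasing in $u$. So $s(z)$ strictly exceeds the lower quartile of the density proportional to $e^{zu}$, which is

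$$
s_0(z)=\ell(az)/z,\qquad \ell(t)=\log\{(3+e^t)/4\},\qquad s_0(0)=a/4.
$$

Now $\ell'(t)+\ell'(-t)=(2+6\cosh t)/(10+6\cosh t)\ge1/2$. Thus $s_0(z)+s_0(-z)\ge a/2$, and this sum tends to $a$ as $|z|\to\infty$. By continuity, $\inf_z\{s(z)+s(-z)\}>a/2$. □

### A.6. Proof of Theorem 3.3

Sufficiency follows from Corollary 3.1. Suppose that (9) fails. Pass to a subsequence along which $\epsilon\to\epsilon_0$, $r/d\to\kappa$ and $r\to r_0\in[1,\infty]$, where $\epsilon_0>0$ or $\kappa>0$ or $r_0<\infty$. Constants may now depend on these limits.

We construct estimators whose maximal risk is eventually at most a fixed fraction, smaller than one, of $\bar H=H_2+M^2/n$. Rescale the data so that $\tau_2=1$. Then

$$
\sigma M=4\eta,\qquad M^2=4\eta\sqrt r\to0,\qquad H_2=2\eta^2,\qquad M^2/n=2\eta^2\epsilon\sqrt{r/d}. \tag{14}
$$

*Step 1: centring.* Run (3) with $\tau=1$ and $D=M$ on the first $n_0=\lceil n\sqrt M\rceil$ records, and call the output $\theta$. Here $n_0\to\infty$ and $n_0=o(n)$. By Theorem 2.2,

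$$
\mathbb E\|\theta-\mu\|^2\le C\eta^2/M=o(\sigma^2).
$$

We estimate the mean of $\xi=x-\theta$ from the remaining records, with budget $\epsilon$, and add $\theta$. The two parts use disjoint records, so the result is $\epsilon$-GDP.

Put $\Lambda=1+\|\theta-\mu\|^2/\sigma^2$. Given $\theta$,

$$
\|\mathbb E\xi\xi^{\mathrm T}\|\le\Lambda\sigma^2,\qquad \mathbb E\|\xi\|^2\le(\Lambda\wedge5)M^2.
$$

Write $\rho=\|\xi\|$, $U=\xi/\rho$ and $\beta=\mathbb E\{\xi-\Pi(\xi)\}$. Since $(1-1/\rho)_+\le\rho/4$, we have $\|\beta\|^2\le\Lambda(\Lambda\wedge5)\eta^2$.

The bounds below show that each of our estimators has conditional risk $O(\Lambda\eta^2)$. As $\Lambda\ge1$ and $\mathbb E\Lambda\to1$ uniformly over the class, there is $\iota_n\to0$ with $\mathbb E\{\Lambda\mathbb 1(\Lambda>1+\iota_n)\}\to0$. It therefore suffices to treat laws of $\xi$ with $\Lambda\le1+\iota_n$. We keep writing $n$ for $n-n_0$, which affects only factors $1+o(1)$. A bar denotes a sample average.

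*Step 2: laws of maximal bias.* Call a sequence of laws *extremal* if $\|\beta\|/\eta\to1$. For such a sequence, put

$$
v=\frac\beta{\|\beta\|},\qquad d\nu=\frac{\rho^2}{M^2}\,d\mathbb P,\qquad A=\frac{4(\rho-1)_+}{\rho^2},\qquad B=\sqrt r\,\langle v,U\rangle.
$$

The mass of $\nu$ and the integral $\int B^2d\nu$ are both at most $1+o(1)$, and $0\le A\le1$. By (14), $\int AB\,d\nu=\|\beta\|/\eta\to1$. It follows that $\int(A-B)^2d\nu\to0$ and $\int A^2d\nu\to1$. Since $A$ is close to $1$ only near $\rho=2$,

$$
\nu(\mathbb R^d)\to1,\qquad \rho\to2\ \text{ in }\nu\text{-measure},\qquad B\to1\ \text{ in }L^2(\nu). \tag{15}
$$

*Step 3: the case $\epsilon_0>0$, $\kappa>0$.* The Gaussian mechanism applied to $\overline{\Pi(\xi)}$ has risk at most

$$
\|\beta\|^2+\eta^2+\mathbb E(\rho\wedge1)^2/n.
$$

This can be asymptotic to $\bar H$ only along an extremal sequence. Along such a sequence, (15) gives $\mathbb E(\rho\wedge1)^2\sim M^2/4$. Since $M^2/n$ has order $\eta^2$ here, the ratio of the maximal risk to $\bar H$ is eventually bounded away from one.

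In the remaining cases, $M^2/n=o(\eta^2)$ and $\bar H\sim2\eta^2$.

*Step 4: the case $\epsilon_0>0$, $\kappa=0$.* Apply Lemma 3.4 with radius $a_0=2\epsilon_0/3$, and put $a=a_0+\gamma/3$. Post-processing gives $\mathsf d(P_y,P_{y'})\le\|y-y'\|$. By the triangle inequality, $\mathsf d(P_y,P_{y'})\le\epsilon_0-\gamma/3$ on the ball of radius $a$.

Let $J_i$ be independent Bernoulli$(3/4)$ variables, and let $g$ be a standard Gaussian vector. The release

$$
\frac4{3n}\Big\{\sum_{i=1}^nJ_i\Pi(\xi_i)+\frac ga\Big\}
$$

is then $\epsilon$-GDP for large $n$. Its risk is at most

$$
\|\beta\|^2+\frac{4\,\mathbb E\rho^2}{3n}+\frac{16d}{9n^2a^2}\le\big\{1+(a_0/a)^2+o(1)\big\}\eta^2.
$$

This is the required improvement, since $a_0<a$.

*Step 5: two releases when $\epsilon_0=0$.* Put $\psi_0=\Pi(\xi)\mathbb 1(\rho>1/2)$ and $\psi_1=2\Pi(\xi)-\psi_0$. Both take values in the unit ball. For $\delta\in(0,1)$ and independent $\mathcal N(0,2\eta^2I_d/d)$ vectors $w_0,w_1$, release

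$$
Y_0=\overline{\psi_0}+w_0,\qquad Y_1=\overline{\psi_1}+\delta\bar\phi+\sqrt{1+\delta^2}\,w_1,
$$

and output $(Y_0+Y_1)/2$. Here, with $e=Y_0/\|Y_0\|$,

$$
\phi=\begin{cases}-U\,\mathbb 1\{\rho\ge1,\ \sqrt r\langle U,Y_0\rangle>4\eta\},&\text{if }\kappa>0,\\[2pt] \langle\psi_1,e\rangle\,\psi_1,&\text{if }r_0<\infty.\end{cases}
$$

In the first case, $\|\psi_1+\delta\phi\|\le1$. In the second, with $t=\langle\psi_1,e\rangle$,

$$
\|\psi_1+\delta\phi-\delta e\|^2\le(1+\delta t)^2-2\delta t(1+\delta t)+\delta^2\le1+\delta^2.
$$

Given $Y_0$, the summands of $Y_1$ thus lie in a fixed ball of radius $\sqrt{1+\delta^2}$. Each release is $(\epsilon/\sqrt2)$-GDP, so the output is $\epsilon$-GDP.

We next show that $\mathbb E\|\bar\phi\|^2\le C\Lambda\eta^2$. In the first case,

$$
\|\bar\phi\|\le\sup_{\|u\|=1}\overline{|\langle u,U\rangle|\mathbb 1(\rho\ge1)}.
$$

Each of these averages has mean at most $\mathbb E(\rho|\langle u,\xi\rangle|)\le C\sqrt\Lambda\,\eta$. By symmetrization and the contraction inequality [14, Theorem 4.12], their largest deviation has second moment at most $16\,\mathbb P(\rho\ge1)/n\le CM^2/n$. In the second case, $\|\bar\phi\|\le\overline{\|\psi_1\|^2}$, whose second moment is at most $C(M^4+M^2/n)\le C\eta^2$.

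Expanding the squared error now gives, uniformly over the laws considered,

$$
\text{risk}\le\|\beta\|^2+\eta^2+\delta L+C\delta^2\eta^2+o(\eta^2),\qquad L=\mathbb E\langle w_0/2-\beta,\bar\phi\rangle. \tag{16}
$$

The quantity $L$ does not depend on $\delta$, and $|L|\le C\eta^2$. Step 6 shows that $L/\eta^2$ tends to a fixed negative limit along every extremal sequence. Hence there are $c,\iota>0$ such that, for large $n$, the inequality $\|\beta\|^2\ge(1-\iota)\eta^2$ implies $L\le-c\eta^2$. By (16), the maximal risk is at most

$$
\big\{2-\min(c\delta,\ \iota-C\delta)+C\delta^2+o(1)\big\}\eta^2.
$$

A small fixed $\delta$ gives the required improvement.

*Step 6: the limit of $L$.* Consider an extremal sequence. We can write $\mathbb E\psi_0-\beta=\mathbb E\{f(\rho)\rho\,\xi\}$, where

$$
f(\rho)=\rho^{-2}\{\|\psi_0\|-(\rho-1)_+\}.
$$

This function is bounded, is continuous at $2$, and vanishes there. By the Cauchy–Schwarz inequality and (15), $\|\mathbb E\psi_0-\beta\|=o(\sigma M)$. Consequently,

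$$
\mathbb E\|\overline{\psi_0}-\beta\|^2=o(\eta^2). \tag{17}
$$

Suppose first that $\kappa>0$. Let $\rho$ and $U$ refer to the first record, and put

$$
N=\sqrt r\,\langle U,w_0\rangle/\eta,\qquad B'=\sqrt r\,\langle U,\overline{\psi_0}\rangle/\eta.
$$

The variable $N$ is $\mathcal N(0,2r/d)$ and is independent of the sample. Write $\mathbb E_\nu$ when the first record is integrated against $\nu$. By exchangeability and (14),

$$
L=-4\eta^2\,\mathbb E_\nu\Big[\frac{\mathbb 1(\rho\ge1)}{\rho^2}\Big(\frac N2-\frac{\|\beta\|}{\eta}B\Big)\mathbb 1(B'+N>4)\Big].
$$

The first record's own summand in $\overline{\psi_0}$ contributes at most $\sqrt r/(n\eta)\le\epsilon$ to $B'$. The rest of $\overline{\psi_0}$ is independent of that record and also satisfies (17). Since $r\int\langle U,z\rangle^2d\nu\le(1+o(1))\|z\|^2$ for every $z$, we obtain $B'\to1$ in measure. The integrand is bounded in $L^2$, so (15) yields

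$$
L/\eta^2\to-\mathbb E\{(N_\kappa/2-1)\mathbb 1(N_\kappa>3)\}<0,
$$

where $N_\kappa$ is $\mathcal N(0,2\kappa)$.

Suppose next that $r_0<\infty$, and let $Q=\mathbb E\psi_1\psi_1^{\mathrm T}$. Then $\operatorname{tr}Q\le C\eta$. The sample version of $Q$ has mean squared Frobenius error at most $CM^2/n=o(\eta^2)$. Hence

$$
L=\mathbb E\langle w_0/2-\beta,Qe\rangle+o(\eta^2).
$$

Since $d\to\infty$, we have $\mathbb E\|Qw_0\|^2=o(\eta^4)$. By (17), $\|Y_0\|/\eta\to\sqrt3$ in probability. Finally, (14) and (15) give

$$
v^{\mathrm T}Qv=\frac{M^2}r\int\frac{\|\psi_1\|^2}{\rho^2}B^2\,d\nu\sim\frac\eta{\sqrt r}.
$$

By uniform integrability, $L/\eta^2\to-1/\sqrt{3r_0}<0$. □
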